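# Longest-Edge Bisection Simulates Counter Machines: Undecidable Convergence of Feasible Partitioning for Hybrid Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible integer solutions of a multiparametric mixed-integer program can be pre-computed by bisecting simplices along their longest edges until one integer solution is feasible on each simplex. A positive overlap of the feasible parameter sets is sufficient for convergence but not necessary, so we ask for an exact convergence test. We prove that none exists. Convergence is undecidable for rational mixed-integer linear programs with fixed numbers of parameters and binary variables, under every tie-breaking rule. The proof shows that any two-counter machine can be encoded in the shape of a simplex and is then executed by longest-edge bisection. In particular, the size of a convergent partition has no computable bound. With Maubach's bisection rule instead, convergence is decidable in every dimension.

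## I. Introduction

Hybrid model predictive control (MPC) solves a mixed-integer program at each sampling instant [3]. Explicit methods move this work off-line by partitioning the parameter set, often into simplices [4]. Malyuta, Açıkmeşe, Cacan and Bayard [1] pre-compute feasible integer solutions in this way. Their algorithm keeps a simplex if one integer solution is feasible on all of it, and otherwise bisects its longest edge.

The analysis in [1] rests on the *overlap* $\kappa$ of the feasible parameter sets. On a feasible domain, $\kappa>0$ implies convergence, and computing $\kappa$ is proposed as an a priori certificate. The converse is stated in [1, Corollary 1], but it does not hold. The sets $[-1,0]$ and $[0,1]$ cover $[-1,1]$ with zero overlap, and one bisection suffices. This raises the question of which condition does characterize convergence. We show that no decidable condition does.

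Longest-edge bisection has mostly been studied for its effect on shape. Diameters tend to zero in every dimension [5], and a triangle generates finitely many similarity classes [6], [7]. The closest work is that of Korotov [8] and of Adiprasito, Kalmanovich and Solomon [9]. Both construct degenerating branches of tetrahedra, and [9] also finds branches conjugate to irrational rotations. These branches repeat a fixed word of bisections. We use the same basic mechanism as the degenerating examples, namely a periodic configuration with a transverse mode that contracts faster.

Undecidability is familiar for piecewise affine dynamics [10], [11], where the map is designed to perform the computation. Here the map is prescribed and only its initial condition is free, as in the hardness results for the simplex method [12], [13]. Our encoding borrows two ideas from neural computation: selection by an extreme inner product [14], and storage of a sequence in the couplings between successive patterns [15].

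Our main contribution is to show that longest-edge bisection simulates every two-counter machine, and hence that convergence of the algorithm of [1] is undecidable in a fixed dimension. To our knowledge, no computational hardness result was known for predicting this bisection process. Our second contribution is a decision procedure for the same algorithm under Maubach's rule [17], which shows that the choice of edge is the cause.

Section II states the decision problem. Section III builds the simulation, and Section IV derives its consequences for convergence and complexity. Section V works through an example, Section VI lists open questions and Section VII concludes.

## II. Problem Formulation

This section fixes the programs, the algorithm and the two published results used in the reduction. Norms and inner products are Euclidean. The bracket $[P]$ equals 1 if $P$ is true and 0 otherwise. All arithmetic is exact.

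We consider the linear case of the template in [1]:

$$
\text{find } x,\ \delta\in\{0,1\}^m\quad\text{s.t.}\quad Fx+G\theta+H\delta\le h. \tag{P$_\theta$}
$$

The data are rational, $\theta\in\mathbb R^p$ is the parameter and $\delta$ is the *commutation*. Let $\Theta^*_\delta$ be the set of parameters for which $\delta$ is feasible, and let $\Theta^*=\bigcup_\delta\Theta^*_\delta$. An *instance* consists of (P$_\theta$) and a full-dimensional rational polytope $\Theta$. When $\Theta\subseteq\Theta^*$, the overlap is the supremum of the radii $\kappa$ such that every ball of radius $\kappa$ centered in $\Theta$ meets $\Theta$ inside a single $\Theta_\delta^*$.

**Algorithm 1** ([1, Algorithm 2]).

1. Triangulate $\Theta$ on its vertices and make each simplex an open leaf.
2. While there is an open leaf $\mathcal R$:
   - if (P$_\theta$) is infeasible at the barycenter of $\mathcal R$, stop with failure;
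   - else if $\mathcal R\subseteq\Theta^*_\delta$ for some $\delta$, close $\mathcal R$;
   - else bisect a longest edge of $\mathcal R$ and make both halves open leaves.

The algorithm *converges* if it stops with every leaf closed. Bisecting an edge $vv'$ gives one child in which $v$ is replaced by $(v+v')/2$. On passing to this child we say that $v$ *moves toward* $v'$, and the new vertex inherits the name $v$.

**Fact 1** (Kearfott [5]). *After $j$ longest-edge bisections, the diameter of a $p$-simplex is at most $(\sqrt3/2)^{\lfloor j/p\rfloor}$ times its initial value.*

**Definition 1.** A *two-counter machine* has a finite instruction set $\mathcal I$, an initial instruction $i_0$ and a halting instruction. Instruction $i$ tests the counter $\gamma(i)\in\{1,2\}$. It takes the transition $e=(i,0)$ if that counter is zero and $e=(i,1)$ otherwise. Transition $e$ adds $\Delta(e)\in\{-1,0,1\}^2$ to the counters, never making one negative, and leads to the instruction $\mathrm{next}(e)$.

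We let the halting instruction loop on itself. The run then defines an instruction $i_n$, a transition $e_n$ and counters $N(n)\in\mathbb N^2$ for every $n\ge0$. The input is $N(0)$.

**Fact 2** (Minsky [16]). *There is a two-counter machine for which the set of inputs reaching the halting instruction is $\Sigma_1$-complete, that is, complete among the recursively enumerable sets.*

## III. Counter Machine Simulation

This section builds a simplex whose bisection runs a given machine. We first find a periodic orbit in which most vertices move twice per period and some move three times. After rescaling, a small displacement of a vertex of the first kind persists, so it can store a program. A displacement of a vertex of the second kind halves in each period.

One vertex of the second kind is the *head*. Its recent moves record the current instruction. It also moves toward other vertices of the second kind, the *carriers*. Their displacements fade at exactly the same rate as its own, so their contributions add up to form the counters.

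### A. Bisection Plans

**Definition 2.** A *plan* is a finite set of labeled points, called *positions*, arranged in *tracks*. Each track runs from an initial to a final position, possibly the same one. A non-final position $X$ has a *partner* $X^\circ$, which is the initial position of another track, and $X$ is followed by $(X+X^\circ)/2$. Put $t(X)=\|X-X^\circ\|^2$, and put $t=65$ at final positions. The plan is *strict* if:

1. $t$ strictly decreases along each track, and $t(X^\circ)<t(X)$;
2. $\|X-Y\|^2<\max\{t(X),t(Y)\}$ for all positions $X,Y$, unless one is the partner of the other.

The value 65 merely suits the scale used below.

**Lemma 1.** *For each strict plan there is $\varepsilon_0>0$ with the following property. Assign the vertices of a simplex to tracks, at least one to each, so that every vertex is within $\varepsilon_0$ of its initial position. Then, however ties are broken, there is a branch of longest-edge bisections along which every vertex runs through its track. A vertex at $X$ moves toward a vertex farthest from it among those assigned to $X^\circ$, none of which has yet moved.*

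*Proof.* Choose $4\varepsilon_0$ below the smallest gap between distinct values of the distances between positions. Averaging keeps each vertex within $\varepsilon_0$ of its current position.

Let $t^*$ be the largest value of $t$ at an occupied position, and suppose that $t^*>65$. Inductively, all earlier moves started from positions with $t\ge t^*$. Hence, if $X$ is occupied and $t(X)=t^*$, the vertices at $X^\circ$ have not moved. By strictness, these pairs $(X,X^\circ)$ are exactly the pairs of occupied positions at maximal distance. Every longest edge therefore joins such a pair. We pass to the child in which the vertex at $X$ moves, which does not increase $t^*$. ∎

### B. A Periodic Orbit

Fix $\eta=10^{-3}$ and a large integer $L$. The *anchors* are vectors $a_k,b_k,c_k,a'_k,b'_k,c'_k$, indexed modulo $L$, with $b'_0$ and $c'_0$ omitted. We prescribe

$$
\begin{gathered}
\|a_k\|^2=62.5,\qquad \|b_k\|^2=33,\qquad \|c_k\|^2=35-8\eta,\\
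\langle a_k,b_k\rangle=-15,\qquad \langle b_k,b_{k+1}\rangle=-10.5,\\
\langle b_k,c_k\rangle=\langle c_k,a_{k+1}\rangle=-\eta .
\end{gathered}\tag{1}
$$

The same relations hold among the primed anchors that exist. In addition,

$$
\langle b_0,b'_1\rangle=-10.5,\qquad \langle a'_0,a'_1\rangle=-2\eta. \tag{2}
$$

The pairs listed are called *linked*. All other pairs are orthogonal.

**Lemma 2.** *This Gram matrix is positive definite, uniformly in $L$.*

*Proof.* First set $\eta=0$. In the quadratic form, bound each $a$–$b$ term by $30|xy|\le56.25x^2+4y^2$. Bound each $b$–$b$ term by $21|yy'|\le10.5(y^2+y'^2)$, except for the three terms at $b_0$. For those use $10.5(\frac34y^2+\frac43y'^2)$, where $y$ is the coefficient of $b_0$.

The diagonal entry of a $b$-anchor loses at most $28.5$, and that of an $a$-anchor at most $56.25$. The least eigenvalue is thus at least $4.5$. The terms in $\eta$ have absolute row sums at most $10\eta$. ∎

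Define the *orbit vectors* as the bounded solution, for $k\in\mathbb Z$, of

$$
r_k=\tfrac12(q_k+a_k),\qquad s_k=r_k+b_k,\qquad q_{k+1}=s_k+c_k. \tag{3}
$$

The primed orbit vectors obey (3) with primed anchors, with one exception. When $k\equiv0\pmod L$, there is no $s'_k$ and

$$
q'_{k+1}=r'_k+s_k. \tag{4}
$$

Each recursion contracts by $1/2$. The bounded solution is therefore unique, $L$-periodic and bounded uniformly in $L$. It consists of rational combinations of anchors.

**Lemma 3.** *The following hold up to errors $\mathcal O(2^{-L/4})$, uniformly in $k$. Items (a)–(c) also hold for the primed vectors that exist.*

- *(a) $\|q_k\|^2$, $\|r_k\|^2$ and $\|s_k\|^2$ are within $14\eta$ of $77.5$, $35$ and $42.5$.*
- *(b) $\langle q_k,a_k\rangle=\langle s_k,c_k\rangle=-\eta$ and $\langle r_k,b_k\rangle=-12.75$. Every other anchor of the respective letter, primed or not, satisfies $\langle q_k,a\rangle\ge0$, $\langle s_k,c\rangle\ge-\eta/2$ and $\langle r_k,b\rangle\ge-5.25$.*
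- *(c) Every orbit vector has inner product at least $-\eta$ with every $a$- or $c$-anchor. The vectors $q_k,s_k$ have inner product at least $-10.5$ with every $b$-anchor.*
- *(d) A primed and an unprimed orbit vector have nonnegative inner product if they have the same index, or if both lie in $\{s_k,q_{k+1},r'_k,s'_k,q'_{k+1}\}$.*
- *(e) $\|r'_0-s_0\|^2=\|s_0-c_0\|^2+2\eta$.*

*Proof.* We first take $L=\infty$, so that indices range over $\mathbb Z$ and (4) applies only at $k=0$. The estimate in Lemma 2 realizes the anchors in a Hilbert space. Unrolling (3) gives

$$
r_k=\sum_{j\ge0}2^{-j-1}(a_{k-j}+b_{k-j-1}+c_{k-j-1}),
$$

and likewise with primes for $k\le0$. The remaining primed vectors follow from $q'_1=r'_0+s_0$. Every orbit vector $y$ is thus a combination of anchors with coefficients in $[0,1]$.

Suppose that an anchor has coefficient $w>0$ in $y$. Every anchor linked to it has coefficient at most $2w$. If it is an $a$- or $c$-anchor, its inner product with $y$ is therefore positive. If it is a $b$-anchor, the linked $a$-anchor and the preceding $b$-anchor have coefficient $w/2$. The linked $c$-anchor has coefficient at most $w$, and at most one following $b$-anchor occurs in $y$. The inner product is then at least

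$$
w(33-7.5-5.25-\eta-21)\ge-1.
$$

An anchor with coefficient zero is orthogonal to $y$ unless it is linked to one that occurs. The complete list of such cases is as follows.

- The equalities in (b), the values $\langle q_k,b_k\rangle=\langle s_k,b_{k+1}\rangle=-10.5$, and their primed copies.
- $\langle r'_0,a'_1\rangle=-\eta$.
- If $b_0$ has coefficient $w>0$ in $y$, then $\langle y,b'_1\rangle=-10.5w$ for unprimed $y$, while $\langle y,b_1\rangle=-10.5w$ and $\langle y,c_0\rangle=-\eta w$ for primed $y$. Here $w=1$ for $s_0,q_1,q'_1$, and $w\le1/2$ otherwise.

This proves (b) and (c).

By (b) and (3),

$$
\begin{gathered}
4\|r_k\|^2=\|q_k\|^2+62.5-2\eta,\qquad \|s_k\|^2=\|r_k\|^2+7.5,\\
\|q_{k+1}\|^2=\|s_k\|^2+35-10\eta .
\end{gathered}
$$

The bounded solution is $\|q_k\|^2=77.5-14\eta$, $\|r_k\|^2=35-4\eta$ and $\|s_k\|^2=42.5-4\eta$. The same values hold with primes for $k\le0$. Since $r'_0\perp s_0$, we have $\|q'_1\|^2=77.5-8\eta$, and this excess of $6\eta$ is divided by four at each later step. This gives (a). The two squared distances in (e) differ by $(35-4\eta)-(35-8\eta+2\eta)=2\eta$.

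For (d), primed vectors of index at most 0 are orthogonal to all unprimed ones. In the remaining cases the two vectors have the form $ws_0+y$ and $w's_0+y'$. Here $y$ involves only $c_0$ and unprimed anchors of positive index, and $y'$ involves only primed anchors. Thus $y\perp y'$, $\langle s_0,y\rangle\ge-(21+\eta)w$ and $\langle s_0,y'\rangle\ge-21w'$. The inner product is at least $ww'(0.5-5\eta)\ge0$.

For finite $L$, take $-L/2<k\le L/2$ and unroll the recursions for $\lfloor L/4\rfloor$ steps. The remainders have norm $\mathcal O(2^{-L/4})$. The unrolled terms, and their links, are the same as for $L=\infty$, which proves the lemma. ∎

We now turn these vectors into plans. Write points as $(\xi,y)$, where $\xi\in\mathbb R$ is the abscissa. The two *ends* are $(0,0)$ and $(16,0)$, and the anchors are placed at $(8,a)$, $(8,b)$ and $(6,c)$. We also allow *idle anchors* $(8,y)$ with $32\le\|y\|^2\le33$, orthogonal to each other and to all other anchors.

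Period $k$ consists of two rounds. In each round one end is the *pivot* and stays fixed. The other end and all anchors move once, toward the pivot. There are two further tracks.

**Left round.** The pivot is $(0,0)$. The *carrier track* is

$$
(4,q_k)\to(6,r_k)\to(7,s_k/2),
$$

with partners $a_k$ and $b_k$. The *head track* is its primed copy. When $k\equiv0$, the second partner of the head track is instead the pivot, so that it ends at $(3,r'_k/2)$.

**Right round.** The pivot is $(16,0)$. The carrier track is $(14,s_k)\to(10,q_{k+1}/2)$, with partner $c_k$. The head track is its primed copy. When $k\equiv0$, it instead starts at $(6,r'_k)$ and has partner $(14,s_k)$.

After each round we dilate by 2 about the pivot. By (3) and (4), this carries the final positions to the initial positions of the next round.

**Lemma 4.** *For all large $L$, these $2L$ plans are strict.*

*Proof.* Tables I and II list the non-final positions by type, with the abscissa measured from the pivot. Type E is the moving end, and the other types are named after their vectors. The exceptional head position with vector $r'_0$ is counted as type C.

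The entries to the right of $t$ bound squared distances between positions of different tracks, partner pairs excluded. They come from

$$
\|X-X'\|^2=(\xi-\xi')^2+\|y\|^2+\|y'\|^2-2\langle y,y'\rangle
$$

together with (1), (2) and Lemma 3. For large $L$, all tabulated values and bounds hold to within $0.1$.

**Table I. Left round.**

| Type | $(\xi,\lVert y\rVert^2)$ | Partner | $t$ | Q | A | R | B | C | Final |
|---|---|---|---|---|---|---|---|---|---|
| E | (16, 0) | pivot | 256 | 221.5 | 126.5 | 135 | 97 | 135 | 185 |
| Q | (4, 77.5) | A | 156 | 155 | 156* | 116.5 | 147.5 | 116.5 | 117.5 |
| A | (8, 62.5) | pivot | 126.5 | | 125 | 101.5 | 125.5 | 101.5 | 118.5 |
| R | (6, 35) | B | 97.5 | | | 70 | 82.5 | 70 | 75 |
| B | (8, 33) | pivot | 97 | | | | 87 | 82.5 | 89 |
| C | (6, 35) | pivot | 71 | | | | | 70 | 65.25 |

**Table II. Right round.**

| Type | $(\xi,\lVert y\rVert^2)$ | Partner | $t$ | S | C | A | B | Final |
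|---|---|---|---|---|---|---|---|---|
| E | (16, 0) | pivot | 256 | 238.5 | 71 | 126.5 | 97 | 164 |
| S | (2, 42.5) | C | 141.5 | 85 | 141.5* | 141 | 132.5 | 93.5 |
| C | (10, 35) | pivot | 135 | | 70 | 101.5 | 82.5 | 106 |
| A | (8, 62.5) | pivot | 126.5 | | | 125 | 125.5 | 113.5 |
| B | (8, 33) | pivot | 97 | | | | 87 | 84 |

For the last column, the final positions of the ends are $(0,0)$ and $(8,0)$. The other final positions have $3\le\xi\le7$ and $\|y\|^2\le16$ in the left round, and $4\le\xi\le6$ and $\|y\|^2\le20$ in the right round. Their vectors are halves of anchors or of orbit vectors. The term $-2\langle y,y'\rangle$ is therefore at most 15, and at most $5.25$ in row C.

Every unstarred entry is at least $0.5$ below the value of $t$ in its row. For the starred entries, anchors of the same letter have equal norms and abscissas, so Lemma 3(b) shows that the partner is strictly the farthest. Idle anchors obey the bounds for type B with $96\le t\le97$, which suffices.

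In the exceptional right round, the head has $t$ close to $141.5$, which exceeds its squared distance of about 135 to the pivot. Its value of $t$ exceeds that of its partner by Lemma 3(e). The rest of condition 1 is read from the tables.

Two kinds of pairs remain. A track has at most two moves, so the triangle inequality puts all positions after $X$ at distance less than $\sqrt{t(X)}$ from $X$. Two final positions have squared distance at most $256/4<65$, since they dilate to initial positions of the next round. ∎

### C. The Simplex

Fix a machine and an input. Choose $L=3\ell$, depending only on the machine, so that Lemma 4 applies and

$$
\rho\triangleq2^{-\ell}\le\frac1{16|\mathcal I|}.
$$

Put $\sigma=1/(1+N_1(0)+N_2(0))$. Introduce unit *code vectors*, orthogonal to the anchors: $u_i$ for each instruction, $v_e,w_e,z_e$ for each transition, and one vector $\omega$. Their mutual inner products are zero except for

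$$
\begin{gathered}
\langle u_i,v_{(i,\beta)}\rangle=\langle v_e,w_e\rangle=\langle w_e,u_{\mathrm{next}(e)}\rangle=\langle w_e,z_e\rangle=\langle\omega,u_{i_0}\rangle=-\rho,\\
\langle z_e,v_{(i,1)}\rangle=-\rho\,\Delta_{\gamma(i)}(e),\qquad
\langle\omega,v_{(i,1)}\rangle=-\sigma\rho\left(N_{\gamma(i)}(0)-\tfrac12\right),
\end{gathered}\tag{5}
$$

for all $i$, $e$ and $\beta\in\{0,1\}$. This Gram matrix has order $7|\mathcal I|+1$ and is strictly diagonally dominant.

Let $d$ be the total number of anchors and code vectors. Their Gram matrix is rational and positive definite, so it factors as $\Lambda D\Lambda^{\mathsf T}$ with $\Lambda$ rational and $D$ positive, rational and diagonal. Writing each diagonal entry of $D$ as a sum of four rational squares realizes the vectors in $\mathbb Q^{4d}$. A suitably scaled rational orthogonal basis of their orthogonal complement provides $3d$ idle anchors.

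Choose a rational $\varepsilon>0$ such that $3\varepsilon\le\varepsilon_0$ for all $2L$ plans. Let $\Theta\subset\mathbb R^p$, with $p=4d+1$, have the following vertices:

- the two ends and all anchors, including the idle ones;
- the *program vertices* $(8,a'_\ell+2\varepsilon u_i)$, $(8,a'_{2\ell}+2\varepsilon v_e)$ and $(8,a'_{3\ell}+2\varepsilon w_e)$, assigned to the tracks of those three anchors;
- the *carriers* $(4,q_1+\varepsilon\sigma z_e)$, assigned to the carrier track;
- the *head* $(4,q'_1+\varepsilon\omega)$, assigned to the head track.

Each code vector occurs in exactly one vertex, so the $y$-parts of the $4d$ vertices other than the ends are linearly independent. Hence $\Theta$ is a full-dimensional rational simplex. It is computable from the input, and $p$ does not depend on the input.

We call periods $nL+1,\dots,(n+1)L$ *lap* $n$.

**Lemma 5.** *However ties are broken, $\Theta$ has an infinite branch of longest-edge bisections that follows the plans. In lap $n$, the program vertices and the carrier toward which the head moves are those containing $u_{i_n}$, $v_{e_n}$, $w_{e_n}$ and $z_{e_n}$.*

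*Proof.* Dilations do not affect which edge is longest, so we work in the dilated coordinates. Call $\alpha$ the *offset* of a vertex if the vertex differs from its planned position by $(0,\varepsilon\alpha)$. Lemma 1 applies to each round that starts with all offsets of norm at most 3. This bound is part of the induction below.

The offsets of ends, anchors and program vertices are the same at the start of every round. A carrier's offset halves over a left round and is unchanged over a right round. In the last right round of lap $n$ it is therefore $\sigma\rho^{3n+3}z_e$.

The head has a choice four times per lap. Offsets are orthogonal to all planned positions and code vectors have unit norm. The farthest candidate is thus the one whose code vector has the least inner product with the head's offset. The minima below are negative, so the anchor itself, whose offset is zero, is never selected.

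Over the $\ell$ periods leading up to and including the choice of a program vertex with code vector $u$, the head's offset changes from $\alpha$ to $\rho\alpha+u$. Just before that choice it is $2\rho\alpha$, so $u$ minimizes $\langle\alpha,u\rangle$. A move toward a carrier adds the carrier's offset.

Put $g_j=\rho^2u_{i_j}+\rho v_{e_j}+w_{e_j}$. We claim that the head starts lap $n$ with offset

$$
\alpha_n=\sum_{j<n}\rho^{3(n-1-j)}g_j+\rho^{3n}\Big(\omega+\sigma\sum_{j<n}z_{e_j}\Big). \tag{6}
$$

This holds for $n=0$. It implies $\|\alpha_n\|\le(1-\rho)^{-1}+(n+1)\rho^{3n}\le3$, and the update $\alpha\mapsto\rho\alpha+u$ preserves this bound. From (5),

$$
\langle g_j,u_i\rangle=-\rho\,[i=i_{j+1}],\qquad
\langle g_j,v_{(i,\beta)}\rangle=-\rho^3[i=i_j].
$$

The second identity does not depend on $\beta$, because $w_{e_j}$ exactly cancels the contribution of $\rho v_{e_j}$. Define

$$
\chi_n(i)=\sum_{j=0}^n\rho^{3(n-j)}[i=i_j].
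$$

It is at least 1 for $i=i_n$ and at most $2\rho^3$ otherwise.

*First choice.* We have $\langle\alpha_n,u_i\rangle=-\rho\chi_n(i)$, so the head selects $u_{i_n}$.

*Second choice.* Since $N(n)=N(0)+\sum_{j<n}\Delta(e_j)$,

$$
\langle\rho\alpha_n+u_{i_n},v_{(i,\beta)}\rangle
=-\rho\chi_n(i)-\beta\sigma\rho^{3n+2}\left(N_{\gamma(i)}(n)-\tfrac12\right). \tag{7}
$$

The last term has absolute value at most $(n+1)\rho^{3n+2}\le\rho^2$, so the minimum has $i=i_n$. It has $\beta=1$ exactly when the tested counter is positive. The head selects $v_{e_n}$.

*Third and fourth choices.* Each of

$$
\langle\rho^2\alpha_n+\rho u_{i_n}+v_{e_n},w_e\rangle,\qquad
\langle\rho^3\alpha_n+g_n,z_e\rangle
$$

differs from $-\rho[e=e_n]$ by at most $4\rho^2\le\rho/4$. The head selects $w_{e_n}$ and then $z_{e_n}$.

Its offset is now $\rho^3\alpha_n+g_n+\sigma\rho^{3n+3}z_{e_n}=\alpha_{n+1}$, which completes the induction. ∎

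We call this branch the *main branch*.

## IV. Properties

### A. Convergence

This section proves the main result, Theorem 1. It remains to choose commutations that close every side branch, and that close the main branch exactly when the machine halts.

We return to the original coordinates. For a vertex $v$ of $\Theta$ other than an end, let $\lambda_v(\theta)$ be the barycentric coordinate of $\theta$ at $v$. Let $\mu$ be the sum of these coordinates. Let $\mu'$ be their sum over the head, the primed anchors and the program vertices. Call anchors and program vertices *stationary*, and write "halt" for the program vertex $u_i$ of the halting instruction. Consider the affine inequalities

$$3\mu+(\xi-\tfrac{16}3)\ge0,\qquad 3\mu-(\xi-\tfrac{16}3)\ge0, \tag{8}$$

$$\lambda_v\le144(\mu-\lambda_v)\quad\text{for each stationary }v, \tag{9}$$

$$\lambda_v\le144\mu'\quad\text{for each carrier }v, \tag{10}$$

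$$\lambda_{\mathrm{head}}\le\lambda_{\mathrm{halt}}. \tag{11}$$

List them as $\phi_1\ge0,\dots,\phi_m\ge0$, and let $M$ be a rational bound for all $|\phi_j|$ on $\Theta$. Our program requires at least one of them to hold:

$$
\sum_{j=1}^m\delta_j=1,\qquad \phi_j(\theta)\ge-M(1-\delta_j),\quad j=1,\dots,m. \tag{12}
$$

A leaf closes exactly when all its vertices satisfy one common inequality. The two half-spaces (8) cover $\Theta$, so the algorithm never fails.

**Lemma 6.** *However ties are broken, Algorithm 1 converges on (12) and $\Theta$ if and only if the machine halts.*

*Proof.* We begin with two estimates on the main branch. During the round that follows $j$ completed rounds, call $2^j\lambda_v$ the *weight* of $v$ in a point, and call $2^j\mu$ the *mass* of the point. A stationary vertex starts each round with mass 1, all of it on itself.

Over a period, the mass $\nu$ of a carrier becomes $(\nu+5)/2$. It is thus at most 5, and at most 4 at the start of a right round. The mass $\nu$ of the head becomes at most $(\nu+1)/2+4$. All masses are therefore at most 9 at all times.

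The head and each carrier begin every period by moving toward a vertex of type A, and these vertices are distinct in consecutive periods. Such a vertex has weight at least $1/2$ in the mover at the start of the next period. Its weight stays at least $1/16$ throughout that period and the following one. During the first two periods, the mover's own weight is at least $1/8$.

Consequently, every position of the head or of a carrier has weight at least $1/16$ outside any given stationary vertex, and so satisfies all of (9). For the head, the vertices just used all count toward $\mu'$. Every position of the head therefore also satisfies all of (10).

Now consider a move on the main branch and the other child that it creates. In that child the partner is replaced by the midpoint. There are three cases.

*The partner is a stationary vertex $v$.* Every vertex of the child either has $\lambda_v=0$ or is a position of the head or of a carrier. The child satisfies (9) for $v$ and closes.

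*The partner is a carrier $v$.* Every vertex of the child either has $\lambda_v=0$ or is a position of the head. The child satisfies (10) for $v$ and closes.

*The partner is an end.* The segments between the ends have abscissas $[0,16]$, $[0,8]$, $[4,8]$, $[4,6],\dots$. The point $\theta^*=(16/3,0)$ trisects each of them. The other child meets the line $\mu=0$ in the discarded half of such a segment, or in one end only, so it does not contain $\theta^*$. Thus $3\mu+|\xi-16/3|$ has a positive minimum on it. Every sufficiently small simplex in this child satisfies one of (8), and its subtree is finite by Fact 1.

It follows that the algorithm converges exactly when the main branch closes. On that branch:

- each inequality (8) is violated by one of the ends;
- inequality (9) for $v$ is violated by $v$, at which $\lambda_v=\mu>0$;
- inequality (10) for $v$ is violated by $v$, at which $\lambda_v>0=\mu'$;
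- inequality (11) is violated by the head until it moves toward the halting vertex.

Just after such a move, the head has weight at least $1/2$ on the halting vertex and at most $1/2$ on itself. All other vertices have $\lambda_{\mathrm{head}}=0$, so the simplex closes by (11). By Lemma 5, this move occurs exactly when the machine halts. ∎

**Theorem 1.** *There are integers $p$ and $m$ such that, for every tie-breaking rule, convergence of Algorithm 1 is undecidable on rational instances with $p$ parameters and $m$ binary variables. This holds with no continuous variables and with $\Theta$ a simplex contained in $\Theta^*$. For a computable rule, the problem is $\Sigma_1$-complete.*

*Proof.* Apply the construction to the machine of Fact 2. The instance is computable from the input, and $p$ and $m$ are constant. Lemma 6 gives the reduction. For a computable rule, convergence can be confirmed by running the algorithm. ∎

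In particular, no semialgebraic condition on the data characterizes convergence, since such conditions are decidable.

The instances themselves are easy to partition. Splitting the edge between the ends at $\theta^*$ gives two simplices, each satisfying one of (8), because all other vertices of $\Theta$ have $\mu=1$ and $4\le\xi\le8$. Moreover, $\theta^*$ is the only point at which the overlap vanishes.

### B. Complexity

The leaf count is bounded in [1] in terms of $p$ and $\kappa>0$. The next two results describe what happens at and near $\kappa=0$.

**Corollary 1.** *For the $p$ and $m$ of Theorem 1, no computable function of the instance bounds the leaf count of all convergent runs.*

*Proof.* The main branch completes one lap per machine step before it closes. A computable bound on the leaf count would bound the halting time, contrary to Fact 2. ∎

**Corollary 2.** *Replace the right-hand sides of (8) by $-\zeta$. For each $\zeta>0$ the overlap is positive and Algorithm 1 converges. It is undecidable whether the leaf count stays bounded as $\zeta\to0$.*

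*Proof.* The interiors of the two relaxed half-spaces cover the compact set $\Theta$. This gives positive overlap, and Fact 1 gives convergence.

If the machine halts, the depth of the tree for $\zeta=0$ is bounded over all ways of breaking ties, and relaxing (8) can only close a node earlier. If it does not halt, both ends are at distance at least $2^{-j}\cdot16/3$ from $\theta^*$ after $j$ rounds. The main branch stays open that long whenever $\zeta$ is smaller than this distance. ∎

### C. Choice of Bisection Rule

Maubach's rule [17] acts on an ordered simplex $(x_0,\dots,x_p)$ with a tag $k$, initially $p$. It sets $z=(x_0+x_k)/2$ and produces

$$
(x_0,\dots,x_{k-1},z,x_{k+1},\dots,x_p),\qquad (x_1,\dots,x_k,z,x_{k+1},\dots,x_p).
$$

Both children get the tag $k-1$, or $p$ if $k=1$. The lattice structure of the resulting meshes is classical, and we recall it in the proof.

**Theorem 2.** *If Algorithm 1 uses Maubach's rule, its convergence is decidable for all rational instances of (P$_\theta$).*

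*Proof.* Treat each simplex of the initial triangulation separately. The rule is affinely invariant, so we may take this simplex to be $\mathcal T=(0,e_1,e_1+e_2,\dots,e_1+\dots+e_p)$, where the $e_i$ now denote the standard basis. Each $\Theta^*_\delta$ is a rational polyhedron, computable by eliminating $x$.

After $p$ bisections, a descendant of $(x_0,\dots,x_p)$ has the form $(z_0,\dots,z_p)$ with $z_k=(x_{l_k}+x_{l_k+k})/2$, where the intervals $[l_k,l_k+k]$ are nested. Thus $z_0$ is an old vertex, and the differences $z_k-z_{k-1}$ are the vectors $(x_i-x_{i-1})/2$ up to order and sign. By induction, for $j\ge1$ every descendant of $\mathcal T$ at depth $jp$ is $2^{-j}$ times a simplex

$$
\mathrm{co}\Big\{a+\sum_{i\le k}\tau_ie_{\pi(i)}:\ k=0,\dots,p\Big\}, \tag{13}
$$

where $a\in2\mathbb Z^p$, $\tau\in\{\pm1\}^p$ and $\pi$ is a permutation.

The simplices (13) have disjoint interiors. Indeed, each unit lattice cube has one vertex $a\in2\mathbb Z^p$, and $\pi$ orders the coordinate distances from $a$. Since the descendants cover $\mathcal T$, they are exactly the scaled simplices (13) contained in $\mathcal T$.

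Let $\Phi(K)$ state that every simplex (13) with all vertices in $K\mathcal T$ has all vertices in some single $K\Theta^*_\delta$. The algorithm converges if and only if $\Phi(2^j)$ holds for some $j\ge1$. For a positive integer $K$, the statement $\Phi(K)$ quantifies over integers and involves only linear inequalities in $(a,K)$. It is therefore a formula of Presburger arithmetic.

A subset of $\mathbb N$ defined by such a formula is eventually periodic, with computable threshold and period [18]. The powers of 2 are eventually periodic modulo that period, so a finite check decides whether one of them satisfies $\Phi$. ∎

## V. Illustrative Example

This section traces the construction for a countdown machine. It has one working instruction, which decrements the first counter if it is positive and otherwise passes to the halting instruction. Take the input $(N,0)$.

There are four carriers and one head. A right round consists of $p$ bisections and a left round of $p+5$. In lap $n\le N$, the zero test compares two edges at the head. By (7), their squared lengths in the dilated coordinates differ by

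$$
8\varepsilon^2\sigma\rho^{3n+3}\left(N-n-\tfrac12\right).
$$

The same edge is longer in each of the first $N$ laps, and the other is longer in lap $N$. The head then selects the halting vertex in lap $N+1$, and the tree has depth at least $(N+1)L(2p+5)$.

These instances all have the same dimension, zero overlap and a feasible partition with two cells. The main branch repeats the same moves for an arbitrarily long time before it closes.

## VI. Future Work

The dimension in Theorem 1 is large, and we have not tried to reduce it. For $p=1$ the two bisection rules coincide, so convergence is decidable by Theorem 2. The least undecidable dimension is open, and the finiteness of similarity classes [6], [7] suggests that it exceeds two.

The counters rely on exact equalities in (5) and on exact arithmetic. It is natural to ask whether convergence is decidable for generic simplices. One may also ask whether the suboptimality refinement of [2] can be undecidable when it starts from a finite feasible partition.

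## VII. Conclusion

Longest-edge bisection can execute any two-counter machine, with both the program and its input stored in the initial simplex. Convergence of feasible integer solution pre-computation is therefore undecidable in a fixed dimension, and convergent runs have no computable size bound. Positive overlap remains a sufficient condition, but no decidable condition is both necessary and sufficient. Under Maubach's rule an exact test exists in every dimension.
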